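# Effective dimension determines the speed of SMO-style algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Pechyony et al. [12] proposed to train SVM+, the support vector machine that uses privileged information, by repeatedly optimizing the smallest working sets that its equality constraints allow. This raises the question of how much is lost by keeping the working sets small.

In this paper we answer the question for convex quadratic programs with bounds and $m$ equality constraints. Let $\mu>0$ be the smallest eigenvalue of the reduced Hessian, and let $\Lambda_q$ be the level at which its effective dimension equals $q-m-1/2$. We prove that the best choice of working sets of size $q$ needs $\Theta(\Lambda_q/\mu)$ iterations in the worst case to halve the optimality gap. The constants are universal: they hold for every spectrum and every $q>m$ up to half the number of variables. An explicit algorithm attains the upper bound, and the lower bound holds for every selection rule. For SVM+, the two algorithms of [12] need $\Omega(1/\gamma)$ iterations, where $\gamma$ is the regularization parameter of the correcting function. Working sets whose size exceeds the effective dimension of the privileged kernel by three give an iteration bound that does not depend on $\gamma$.

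## 1 Introduction

In *learning using privileged information* [18], each of $n$ training examples has a label $y_i\in\{-1,1\}$, ordinary features, and privileged features that are absent at test time. The SVM+ algorithm fits a classifier to the ordinary features and models its slacks by a correcting function of the privileged ones. Let $K$ and $K^*$ be the two kernel matrices and let $C,\gamma>0$. The dual problem of SVM+ is

$$\max_{\alpha,\beta}\ D(\alpha,\beta)=\sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}-\frac1{2\gamma}\sum_{i,j}(\alpha_i+\beta_i-C)(\alpha_j+\beta_j-C)K^*_{ij}\tag{1.1}$$

$$\text{s.t.}\quad\sum_i(\alpha_i+\beta_i)=nC,\qquad\sum_iy_i\alpha_i=0,\qquad\alpha,\beta\ge0.\tag{1.2}$$

Like the dual of SVM, it has the form

$$\max_{x\in\mathcal F}\ f(x)=c^Tx-\tfrac12x^THx,\qquad\mathcal F=\{x\in\mathbb R^N:\ Ax=b,\ \underline x\le x\le\overline x\},\tag{1.3}$$

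where $H$ is positive semidefinite and $A$ has $m$ independent rows. The bounds may be infinite. We assume that a maximizer $x^\star$ exists.

Such problems are commonly solved by optimizing a *working set* of $q$ variables at a time. SMO [13] takes $q=2$, and other solvers take larger sets [5]. Pechyony et al. [12] gave two algorithms of this kind for SVM+. The first, aSMO, uses *irreducible* working sets, which have at most $m+1=3$ variables. The second, gSMO, uses the four variables of two examples. Later solvers gain speed by modifying the SVM+ problem itself [6].

Irreducibility takes only the explicit constraints into account. For small $\gamma$, however, the last term of (1.1) acts like further equality constraints, one for each large eigenvalue of $K^*/\gamma$. We show that the working set has to pay for these as well, and we determine the price.

Let $\lambda_1\ge\dots\ge\lambda_{N-m}=\mu>0$ be the eigenvalues of the form $u^THu$ on $\ker A$. For $m<q\le N/2$, define $\Lambda_q>0$ by

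$$m+\sum_j\frac{\lambda_j}{\lambda_j+\Lambda_q}=q-\frac12.\tag{1.4}$$

Thus each equality counts as an infinite eigenvalue. Let $T_q$ be the number of iterations in which the best working sets of size $q$ halve the gap, in the worst case over problems with these eigenvalues. Our main result is

$$2^{-14}\,\frac{\Lambda_q}{\mu}\ \le\ T_q\ \le\ 2^{15}\,\frac{\Lambda_q}{\mu}.\tag{1.5}$$

For $q=m+1$, the level $\Lambda_q$ lies between $\sum_j\lambda_j$ and $2\sum_j\lambda_j$. In general,

$$\Lambda_q\le\frac{\sum_{j>k}\lambda_j}{q-m-k-1/2}\qquad\text{for every }0\le k<q-m,$$

so each additional variable removes one more eigenvalue, however large. If $\lambda_j=j^{-a}$ with a fixed $a>1$, then $\Lambda_q=\Theta((q-m)^{-a})$. In this case the number of iterations falls faster than the cost of a gradient update grows.

Upper bounds of this kind were known for unconstrained problems [2, 10, 16]. To our knowledge, the upper bound in (1.5) is the first for problems with bounds on the variables, and the lower bound for every spectrum is new even without constraints. The main tool is a random walk that makes a feasible direction sparse while keeping it feasible, with a variance controlled by the effective dimension.

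Sec. 2 fixes the terminology and Sec. 3 reviews earlier selection rules. Sec. 4 describes our algorithm, *spectral SMO* (sSMO). The two inequalities of (1.5) are proved in Sec. 5 and Sec. 6. We return to SVM+ in Sec. 7 and list open questions in Sec. 8.

## 2 Definitions

We write $\|u\|$ for the Euclidean norm, $\|u\|_G^2=u^TGu$, and $u\circ v$ for the coordinatewise product. The *gap* of $x\in\mathcal F$ is $\Delta(x)=f(x^\star)-f(x)$.

**DEFINITION 2.1.** A *$q$-step* from $x$ chooses a set $S$ of at most $q$ indices and moves to a maximizer of $f$ among the points of $\mathcal F$ that agree with $x$ outside $S$.

Suppose that $x+u$ maximizes $f$ over a convex set containing $x$. Then $\nabla f(x+u)^Tu\ge0$, which gives the standard inequality

$$f(x+u)-f(x)\ge\tfrac12\|u\|_H^2.\tag{2.6}$$

It applies to $q$-steps, to exact line searches, and to $u=x^\star-x$.

**DEFINITION 2.2.** The *effective dimension* of a positive semidefinite matrix $G$ at level $\lambda>0$ is $d_G(\lambda)=\operatorname{tr}G(G+\lambda I)^{-1}$.

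For positive semidefinite $G_1$ and $G_2$, Weyl's inequalities give

$$d_{G_1+G_2}(\lambda)\le\operatorname{rank}G_1+(\operatorname{tr}G_2)/\lambda.\tag{2.7}$$

Let $P$ be the orthogonal projection onto $\ker A$. We call $\lambda_1,\dots,\lambda_{N-m}$ the *reduced spectrum* of (1.3). Equation (1.4) says that $d_{PHP}(\Lambda_q)=q-m-1/2$.

**DEFINITION 2.3.** The *halving time* of a non-optimal point $x\in\mathcal F$ is the length of a shortest sequence of $q$-steps from $x$ to a point with gap at most $\Delta(x)/2$. The number $T_q$ is the supremum of the halving time over all such points in all problems (1.3) with the given $N$, $m$ and reduced spectrum.

## 3 Review of working set selection

Convergence rates for (1.3) and its special cases are proved in [4, 7, 11, 14, 17]. Most of these proofs split $x^\star-x$ into sparse feasible directions that have its signs, in the manner of Rockafellar [15]. The resulting bounds involve the norms of principal submatrices of $H$. Some improve with $q$ [14], but they can grow without limit when a single eigenvalue grows.

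More is known without constraints. Rodomanov and Kropotov [16] sample a set $S$ of size $q$ with probability proportional to $\det H_{SS}$. For quadratics this removes a fraction $\mu/\sum_{j\ge q}\lambda_j$ of the gap in expectation. Mutný et al. [10] obtain the fraction $\mu/(\mu+\lambda)$ with determinantal sets of mean size $d_H(\lambda)$. Dereziński and Yang [2] build fast linear system solvers on this idea.

These rules do not look at the linear term $c$. No such rule can achieve (1.5).

**PROPOSITION 3.1.** *Let $m\ge1$ and let $m+1$ divide $N$. There are constraints with the following property for $H=I$. For every random sequence of working sets of size $q$ that does not depend on $c$, there is a $c$ for which, with probability at least $1/2$, the first $\lfloor\frac12(N/q)^{m+1}\rfloor$ steps stay at a non-optimal starting point.*

*Proof.* Split the variables into $m+1$ groups of equal size. Require $0\le x\le1$ and equal group sums, and start at $0$. Mark one uniformly random variable in each group. Put $c_i=1$ on marked variables and $c_i=-m$ on the others. Then $0$ is not optimal.

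If $S$ misses a marked variable, every feasible $x$ supported on $S$ has $c^Tx\le0$, so the step stays at $0$. A fixed $S$ contains all the marked variables with probability at most $(q/N)^{m+1}$. A union bound and averaging over $c$ complete the proof. ∎

We therefore compute a direction from the gradient first, and make it sparse afterwards. The second stage borrows from two sources. Random walks that freeze coordinates at the walls of a cube come from discrepancy theory [1, 8]. The reduction of positive weights under low-rank constraints is used in kernel quadrature by Hayakawa et al. [3], whose squared error bound is the tail sum of the eigenvalues. For (1.5) we must divide this sum by the number of spare variables, keep the weights bounded, and lose no constant factor in $q$.

## 4 Spectral SMO

The algorithm uses a positive semidefinite matrix $G$ and a number $\rho\ge0$ such that

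$$\|u\|_G^2\le\|u\|_H^2\le\|u\|_G^2+\rho\|u\|_1^2\qquad\text{for all }u\in\ker A.\tag{4.8}$$

For (1.5) we take $G=PHP$ and $\rho=0$. The freedom to take $\rho>0$ is used in Sec. 7.

The algorithm also uses a level $\lambda>0$ and a positive semidefinite approximation $L$ of $G$. We require $q\le N$ and

$$L\preceq G\preceq L+\lambda I,\qquad s\triangleq q-m-d_L(\lambda)-\frac{\operatorname{tr}(G-L)}\lambda\ \ge\ \frac12.\tag{4.9}$$

One way to obtain these is *truncation at $\eta$*: let $L$ keep the eigenvalues of $G$ that exceed $\eta$, and put $\lambda=2\eta$. An eigenvalue $a>\eta$ then lowers $s$ by $a/(a+2\eta)$, and an eigenvalue $a\le\eta$ lowers it by $a/(2\eta)$. Both amounts are at most $a/(a+\eta)$. Hence

$$s\ge q-m-d_G(\eta),\qquad\operatorname{rank}L\le2d_G(\eta).\tag{4.10}$$

Put $\theta=s/(6N)$, and define $h_i\ge0$ by

$$h_i^2=\big(\lambda^2L(L+\lambda I)^{-2}\big)_{ii}+(G-L)_{ii}.$$

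At the point $x$, sSMO maximizes the model

$$\Phi_x(w)=\nabla f(x)^Tw-\tfrac12\|w\|_L^2-1200\lambda\|w\|^2-5\rho\|w\|_1^2.\tag{4.11}$$

---

**Algorithm 1** One iteration of sSMO.

**Input:** $x\in\mathcal F$.

1. Let $w$ maximize $\Phi_x$ over $\theta(\mathcal F-x)$. If $w=0$, stop.
2. Obtain $u$ from $w$ by Alg. 2.
3. Make a $q$-step from $x$ whose working set is the support of $u$.

---

Alg. 2 multiplies each $w_i$ by a factor $\xi_i\in[0,1/\theta]$. An index is *live* if $0<\xi_i<1/\theta$. Each move finds the shortest admissible change that takes a live factor to an end of its interval, and applies this change with a random sign.

---

**Algorithm 2** Sparsification of a direction.

**Input:** $w\ne0$.

1. Set $M=\sum_i|w_i|h_i$ and $p_i=\frac13\left(\frac{|w_i|h_i}M+\frac{|w_i|}{\|w\|_1}+\frac1N\right)$, omitting the first term if $M=0$. Set $\xi=(1,\dots,1)$ and $J=\emptyset$.
2. **while** $\xi$ has more than $q$ nonzero entries **do**
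3. &emsp;Delete from $J$ the indices that are not live. If now $|J|<2q$, reset $J$ to the $4q$ live indices with the smallest $p_i\xi_i$, or to all live indices if there are fewer.
4. &emsp;Let $E=\{v:\ \operatorname{supp}v\subseteq J,\ A(w\circ v)=0,\ p^Tv=0\}$.
5. &emsp;Let $v\in E$ minimize $\|w\circ v\|_G$ subject to $\max_{i\in J}|v_i|/\min(\xi_i,\,1/\theta-\xi_i)=1$.
6. &emsp;Replace $\xi$ by $\xi+v$ or $\xi-v$, each with probability $1/2$.
7. **end while**
8. Output $u=w\circ\xi$.

---

We comment on the cost when $L$ has rank $O(q)$ and is given in factored form. Split $w$ into its positive and negative parts and add $O(q)$ auxiliary variables. The maximization of (4.11) then becomes a separable convex quadratic program with bounds and $O(q)$ equalities. For fixed $q$, such programs are solved in $O(N)$ operations [9].

Line 5 of Alg. 2 takes $O(q^3)$ operations. If the form vanishes on a nonzero vector of $E$, we rescale that vector. Otherwise, for each $i\in J$ we minimize the form under the single condition $v_i=\min(\xi_i,1/\theta-\xi_i)$, and keep the best result. We show below that the expected number of moves is at most $2N$. The set $J$ acquires new indices only $O(N/q)$ times. Thus the selection reads $O(Nq)$ entries of $G$, which is also the number of entries of $H$ read by a gradient update.

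## 5 Convergence results for spectral SMO

**THEOREM 5.1.** *Assume (4.9). Alg. 2 stops almost surely. Its output $u=w\circ\xi$ has at most $q$ nonzero entries and satisfies*

$$Au=Aw,\qquad0\le\xi_i\le1/\theta,\qquad\|u\|_1\le3\|w\|_1,$$

$$\mathbb Eu=w,\qquad\mathbb E\|u-w\|_G^2\le2304\,\lambda\|w\|^2.$$

With $L=G$, the only requirement in (4.9) is $q\ge m+d_G(\lambda)+1/2$.

*Proof.* **Invariants.** Every move preserves $0\le\xi_i\le1/\theta$, the vector $A(w\circ\xi)$, and the number $p^T\xi\le1$. Since $p_i\ge|w_i|/(3\|w\|_1)$, we have $\|w\circ\xi\|_1\le3\|w\|_1$. Since $p_i\ge1/(3N)$, at most $s/2$ indices have $\xi_i=1/\theta$.

Put $\tau=\operatorname{tr}(G-L)/\lambda$ and $d=d_L(\lambda)+\tau=q-m-s$. While the loop runs, the number $\ell$ of live indices is at least $q+1-s/2$. Therefore

$$r_\ell\triangleq\ell-m-1-d\ \ge\ s/2\ \ge\ 1/4.\tag{5.12}$$

The number $\ell$ never increases, and $\sum_{i\in J}p_i\xi_i$ does not increase between resets. So at line 4 one of two cases holds:

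1. $J$ is the set of all live indices, and $\sum_{i\in J}p_i\xi_i\le1$.
2. $|J|\ge2q$ and $\sum_{i\in J}p_i\xi_i\le4q/\ell$.

In both cases $\dim E\ge|J|-m-1\ge1$, so line 5 is well defined.

**Spectral quantities.** Define vectors in $\mathbb R^{2N}$ and a matrix acting on them by

$$\phi_i=\big(L^{1/2}e_i,\ (G-L)^{1/2}e_i\big),\qquad B=\lambda(L+\lambda I)^{-1}\oplus I.$$

The Gram matrix of the $\phi_i$ is $G$, and $\|B\phi_i\|=h_i$. Let $\pi_1\ge\dots\ge\pi_N$ be the eigenvalues of $L(L+\lambda I)^{-1}$, and put

$$V=\tau+\sum_i\pi_i(1-\pi_i)\le d.$$

Then $\sum_ih_i^2=\lambda V$. By the Cauchy–Schwarz inequality,

$$M^2\le\lambda V\|w\|^2.\tag{5.13}$$

For $j\le N$, the sum of the $j$ smallest eigenvalues of $B$ is

$$\Gamma_j=\sum_{i\le j}(1-\pi_i)=j-d+\tau+\sum_{i>j}\pi_i.$$

The second expression, and the sum of the two expressions, give

$$\Gamma_j\ge j-d,\qquad2\Gamma_j\ge V+j-d.\tag{5.14}$$

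**Length of a move.** Let $\delta$ be the minimum in line 5. We claim that

$$\delta\le\frac{24M}{V+r_\ell}.\tag{5.15}$$

Assume $\delta>0$. Then the map $v\mapsto\sum_iv_iw_i\phi_i$ is injective on $E$. Let $Y$ be its image. For each $i\in J$ there is a vector $\psi_i\in Y$ such that the preimage of $y\in Y$ has $i$th coordinate $\psi_i^Ty$.

By the minimality of $\delta$, every $v\in E$ satisfies $|v_i|\le\xi_i\|w\circ v\|_G/\delta$. Hence $\|\psi_i\|\le\xi_i/\delta$.

The matrix $\Pi=\sum_{i\in J}w_i\phi_i\psi_i^T$ is the identity on $Y$ and vanishes on $Y^\perp$. It is therefore an orthogonal projection of rank at least $|J|-m-1$. Ky Fan's minimum principle and the inequality $|w_i|h_i\le3Mp_i$ give

$$\Gamma_{|J|-m-1}\le\operatorname{tr}(B\Pi)=\sum_{i\in J}w_i\,\psi_i^TB\phi_i\le\frac{3M}\delta\sum_{i\in J}p_i\xi_i.$$

In case 1, the second inequality of (5.14) yields $\delta\le6M/(V+r_\ell)$. In case 2, the first one yields $\Gamma_{|J|-m-1}\ge q-1+s\ge q/2$, and so $\delta\le24M/\ell$. Since $V+r_\ell\le\ell$, (5.15) holds in both cases.

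**Summation.** At least one of the two signs in line 6 lowers $\ell$. So the expected number of moves made at any given value of $\ell$ is at most 2, and the algorithm stops almost surely.

The vectors $\xi$ form a bounded martingale. Hence $\mathbb Eu=w$, and $\mathbb E\|u-w\|_G^2$ is the expected sum of $\delta^2$ over all moves. If $V=0$, this sum vanishes by (5.13) and (5.15). Otherwise (5.12) gives

$$\sum_\ell\frac1{(V+r_\ell)^2}\le\sum_{j\ge0}\frac1{(V+\frac14+j)^2}\le\frac1{(V+\frac14)^2}+\frac1{V+\frac14}\le\frac2V.$$

Together with (5.13) and (5.15), this shows that

$$\mathbb E\|u-w\|_G^2\le2\cdot24^2M^2\cdot\frac2V\le2304\,\lambda\|w\|^2.\qquad∎$$

**THEOREM 5.2.** *Let $x_0,x_1,\dots$ be the iterates of sSMO.*

*(a) Assume (4.8) and (4.9), and suppose that $1200\lambda\|x^\star-x\|^2+5\rho\|x^\star-x\|_1^2\le R$ on $\mathcal F$. For $0<\epsilon<\Delta(x_0)$, we have $\mathbb E\Delta(x_T)\le2\epsilon$ as soon as*

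$$T\ge\left\lceil\frac{6N}s\ln\frac{\Delta(x_0)}\epsilon\right\rceil+\left\lceil\frac{4R}\epsilon\right\rceil.$$

*(b) Let $\mu>0$ and $m<q\le N/2$. With $G=PHP$, $\rho=0$ and truncation at $2\Lambda_q$,*

$$\mathbb E\Delta(x_T)\le\left(1-\frac\mu{38400\,\Lambda_q}\right)^T\Delta(x_0).$$

*In particular, $T_q\le2^{15}\Lambda_q/\mu$.*

*Proof.* Consider one iteration, from $x$ to $x'$. Write $w=\theta(y-x)$ with $y\in\mathcal F$. By Theorem 5.1, $Au=0$ and each $x_i+u_i$ lies between $x_i$ and $y_i$. So $x+u\in\mathcal F$, and $f(x')\ge f(x+u)$. Moreover,

$$\mathbb E\|u\|_H^2\le\|w\|_G^2+\mathbb E\|u-w\|_G^2+9\rho\|w\|_1^2\le\|w\|_L^2+2305\lambda\|w\|^2+9\rho\|w\|_1^2.$$

Since $\mathbb Eu=w$, it follows that $\mathbb Ef(x')-f(x)\ge\Phi_x(w)$. This also holds when $w=0$, with $x'=x$.

Put $z=x^\star-x$ and let $0\le\sigma\le\theta$. The vector $\sigma z$ belongs to $\theta(\mathcal F-x)$, so $\Phi_x(w)\ge\Phi_x(\sigma z)$. As $\sigma\le1$ and $\|z\|_L\le\|z\|_H$, we have

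$$\sigma\nabla f(x)^Tz-\tfrac12\sigma^2\|z\|_L^2\ge\sigma\Delta(x).$$

Hence

$$\mathbb E\Delta(x')\le(1-\sigma)\Delta(x)+\sigma^2\big(1200\lambda\|z\|^2+5\rho\|z\|_1^2\big).\tag{5.16}$$

(a) Apply (5.16) with $\sigma=\theta$ in the first $\lceil\theta^{-1}\ln(\Delta(x_0)/\epsilon)\rceil$ iterations. The expected gap is then at most $\epsilon+\theta R$. After $j$ further iterations it is at most $\epsilon+4R/i$, where $i=j+2/\theta$. This follows by induction with $\sigma=2/i$, because

$$\left(1-\frac2i\right)\frac4i+\frac4{i^2}\le\frac4{i+1}.$$

Taking $j\ge4R/\epsilon$ proves (a).

(b) Write $\Lambda=\Lambda_q$. We have $\Lambda>\mu$, because $d_G(\mu)\ge(N-m)/2\ge q-m$. By (1.4), $\sum_j\Lambda/(\lambda_j+\Lambda)=N-q+1/2\ge N/2$. Therefore

$$d_G(\Lambda)-d_G(2\Lambda)=\sum_j\frac\Lambda{\lambda_j+\Lambda}\cdot\frac{\lambda_j}{\lambda_j+2\Lambda}\ge\frac N2\cdot\frac\mu{3\Lambda}.$$

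Now (4.10) gives $s\ge1/2+N\mu/(6\Lambda)$. So (4.9) holds and $\theta\ge\mu/(36\Lambda)$.

By (2.6), $\|z\|^2\le2\Delta(x)/\mu$. Substituting $\lambda=4\Lambda$ and $\sigma=\mu/(19200\Lambda)$ in (5.16) gives the stated rate. After $\lceil38400(\ln2)\Lambda/\mu\rceil\le2^{15}\Lambda/\mu$ iterations the expected gap is halved, so some sequence of that many $q$-steps halves the gap. ∎

## 6 A lower bound for every selection rule

**THEOREM 6.1.** *For all $m<q\le N/2$ and every reduced spectrum with $\mu>0$, we have $T_q\ge2^{-14}\Lambda_q/\mu$.*

We construct a problem whose solution lies along its flattest direction. Moving along that direction at low cost will require more than $q$ variables.

*Proof.* Put $\nu=\Lambda_q/4$ and $N'=N-m$. If $\mu\ge\nu$, the claim follows from $T_q\ge1$. Otherwise let $k<N'$ be the number of eigenvalues that are at least $\nu$, and put

$$U=\sum_{j\le k}\frac\nu{\lambda_j},\qquad W=\sum_{k<j\le N'}\frac{\lambda_j}\nu>0.$$

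For $j\le k$ we have $\lambda_j/(\lambda_j+4\nu)\le1-\nu/(2\lambda_j)$. For $j>k$ we use $\lambda_j/(\lambda_j+4\nu)\le\lambda_j/(4\nu)$. Then (1.4) gives

$$q-m-\tfrac12\le k-\tfrac12U+\tfrac14W.\tag{6.17}$$

**The problem.** Define a positive vector $z\in\mathbb R^N$ and a linear function $t$ by

$$z_j^2=\begin{cases}\nu/(4U\lambda_j),&j\le k,\\ \lambda_j/(\nu W),&k<j\le N',\\ 1/(4m),&j>N',\end{cases}\qquad\qquad t(u)=\sum_{k<j\le N'}z_ju_j.$$

Then $t(z)=1$, $|t(u)|\le\|u\|$ and $\|z\|^2\le3/2$. Let $Ax=0$ consist of the $m$ independent equations $x_j=z_jt(x)$ for $j>N'$. Note that $z\in\ker A$. On $\ker A$ consider the quadratic form

$$Q(u)=\sum_{j\le N'}\lambda_j\big(u_j-t(u)z_j\big)^2.$$

We have $\|u-t(u)z\|^2\le(1+\|z\|)^2\|u\|^2\le5\|u\|^2$. The first $j-1$ terms of $Q$ vanish on a subspace of codimension at most $j-1$, and on that subspace $Q(u)\le5\lambda_j\|u\|^2$. By the Courant–Fischer theorem, the $j$th largest eigenvalue of $Q/5$ is at most $\lambda_j$.

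Since $Q(z)=0$, the form $Q$ has an orthonormal eigenbasis of $\ker A$, ordered by decreasing eigenvalue, whose last vector is $z/\|z\|$. Let $H$ have these eigenvectors with the eigenvalues $\lambda_1,\dots,\lambda_{N'}$, and let $H$ vanish on $(\ker A)^\perp$. Then $H$ has the prescribed reduced spectrum, $Hz=\mu z$, and $\|u\|_H^2\ge Q(u)/5$ on $\ker A$.

Take $c=Hz$, the starting point $0$, and any bounds that admit $0$ and $z$. Then $\Delta(x)=\frac12\|x-z\|_H^2$ and $\Delta(0)\le3\mu/4$.

**Sparse directions.** We claim that every $u\in\ker A$ with at most $q$ nonzero entries satisfies

$$Q(u)\ge\nu\,t(u)^2/8.\tag{6.18}$$

Suppose that $t=t(u)\ne0$. Then the last $m$ entries of $u$ are nonzero, and the set $I=\{j:k<j\le N',\ u_j\ne0\}$ is not empty.

*Case 1: $|I|\le W/2$.* Here $\sum_{j\in I}z_j^2\le|I|/W\le1/2$. By the Cauchy–Schwarz inequality,

$$\frac{t^2}4\le t^2\Big(1-\sum_{j\in I}z_j^2\Big)^2=\Big(\sum_{j\in I}z_j(u_j-tz_j)\Big)^2\le\frac{|I|}{\nu W}\,Q(u)\le\frac{Q(u)}{2\nu}.$$

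*Case 2: $|I|>W/2$.* By (6.17), the number of zeros among $u_1,\dots,u_k$ is at least

$$k-(q-m-|I|)\ \ge\ |I|-\tfrac12-\tfrac14W+\tfrac12U\ >\ \tfrac12U.$$

In particular $k\ge1$ and $U>0$. Each of these zeros contributes $\lambda_jz_j^2t^2=\nu t^2/(4U)$ to $Q(u)$. This proves (6.18).

**The number of steps.** Suppose that $q$-steps $u^{(1)},\dots,u^{(T)}$ lead from $0$ to a point $x$ with $\Delta(x)\le\Delta(0)/2$. Then

$$\tfrac\mu2\big(1-t(x)\big)^2\le\tfrac\mu2\|x-z\|^2\le\Delta(x)\le\tfrac{3\mu}8,$$

so $t(x)\ge1/8$. By (6.18), $t(u^{(i)})^2\le160\|u^{(i)}\|_H^2/\Lambda_q$. By (2.6), $\sum_i\|u^{(i)}\|_H^2\le2\Delta(0)\le3\mu/2$. Hence

$$\frac1{64}\le\Big(\sum_it(u^{(i)})\Big)^2\le T\sum_it(u^{(i)})^2\le\frac{240\,T\mu}{\Lambda_q}.$$

Since $64\cdot240<2^{14}$, the theorem follows. ∎

Theorems 5.2(b) and 6.1 prove (1.5). The lower bound uses only sparsity and (2.6). It therefore also covers exact line search along sparse directions, and rules that know the solution in advance.

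A further factor $\log(1/\epsilon)$ for reaching accuracy $\epsilon$ cannot hold for every spectrum. When $H=I$ and $m=0$, the exact solution is reached in $\lceil N/q\rceil$ steps.

## 7 Working sets for SVM+

In (1.1)–(1.2) we have $N=2n$ and $m=2$. We assume $K_{ii}\le1$ and start from $\alpha=0$, $\beta_i=C$, where $D=0$. The optimal value is at most $nC$, so we measure the gap in units of $nC$.

**THEOREM 7.1.** *Let $0<\epsilon<1$ and $q\le2n$. In each of the following cases, sSMO reaches an expected gap of at most $\epsilon nC$ within the stated number of iterations. The constants are universal.*

*(a) If $q\ge d_{K^*}(\gamma)+3$, then $O\big(n\log(2/\epsilon)+nC/\epsilon\big)$ iterations suffice.*

*(b) If $q\ge2d_H(\epsilon/(nC))+5$, then $O\big((n/q)\log(2/\epsilon)\big)$ iterations suffice.*

*Proof.* Feasible points are nonnegative and have sum $nC$. So $\|x^\star-x\|\le\|x^\star-x\|_1\le2nC$.

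For (a), let $G$ be the matrix of the form $(u_\alpha+u_\beta)^TK^*(u_\alpha+u_\beta)/\gamma$. Since $|K_{ij}|\le1$, condition (4.8) holds with $\rho=1$. The nonzero eigenvalues of $G$ are those of $2K^*/\gamma$, so $d_G(2)=d_{K^*}(\gamma)$. Truncation at 2 gives $s\ge1$ and $R=O(n^2C^2)$.

For (b), take $G=H$ and $\rho=0$, and truncate at $\epsilon/(nC)$. Then $s\ge q/2$ and $R=O(\epsilon nC)$.

In both cases apply Theorem 5.2(a) with accuracy $\epsilon nC/2$. ∎

The bound in (a) has the order of the bound known for SMO with rate-certifying pairs on the ordinary SVM [4, 7]. The privileged information affects only the size of the working set.

For a linear kernel on $k$ privileged features, $q=k+3$ suffices for all $\gamma$. Consider next the Gaussian kernel $\exp(-\omega\|a-a'\|^2/2)$ on the unit ball of $\mathbb R^k$, and expand its factor $\exp(\omega a^Ta')$ in a power series. The terms of degree below $r$ give a matrix of rank at most $r^k$. The remainder is positive semidefinite, with diagonal entries at most $\omega^r/r!$. By (2.7), $q=O(\log^k(2+n/\gamma))$ suffices for fixed $\omega$ and $k$.

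For the linear kernel, the size $k+3$ cannot be lowered by more than one.

**THEOREM 7.2.** *Let $k\ge1$ and let $k+2$ divide $n$. There is a training set with a linear kernel on privileged vectors in the unit ball of $\mathbb R^k$ for which the following holds. Every sequence of feasible steps that satisfy (2.6), each changing the variables of at most $k+1$ examples, needs at least $nC/(288k^2\gamma)$ steps to reach the gap $nC/6$.*

*Proof.* Let $K=0$. Let $a_1,\dots,a_{k+1}$ be unit vectors with $a_i^Ta_j=-1/k$ for $i\ne j$. Place $n/(k+2)$ positive examples at each $a_j$, and $n/(k+2)$ negative examples at the origin. The optimal value is $nC$. It is attained by taking $\beta=0$ and spreading $\alpha$-mass $nC/2$ evenly over each class.

Let $t$ be the sum of $\alpha_i+\beta_i$ over the negative examples. By (1.2), $D\le\sum_i\alpha_i\le2t$. So the steps must raise $t$ from $nC/(k+2)\le nC/3$ to at least $5nC/12$.

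A step $u$ with $t(u)\ne0$ involves a negative example, so it involves no example located at some vertex $a_j$. Its changes to $\alpha_i+\beta_i$ on the positive examples sum to $-t(u)$. The combination of the privileged vectors with these coefficients has inner product $t(u)/k$ with $a_j$. Hence $\|u\|_H^2\ge t(u)^2/(k^2\gamma)$.

By (2.6), the numbers $\|u\|_H^2$ sum to at most $2nC$. For $T$ steps, the Cauchy–Schwarz inequality gives $(nC/12)^2\le Tk^2\gamma\cdot2nC$. ∎

With $k=2$, both aSMO and gSMO need $\Omega(nC/\gamma)$ iterations, however their working sets are selected. Working sets of five variables reach the same gap on the same data in $O(n+nC)$ iterations.

Finally, gSMO can be unable to leave a non-optimal point. Take linear kernels, $C=1/5$, $\gamma=1$, and three examples with labels $(1,-1,1)$, ordinary features $(1,-1,4)$ and privileged features $(1,1,0)$. At the feasible point $\alpha=(\frac14,\frac14,0)$, $\beta=(0,0,\frac1{10})$, we have

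$$\nabla_\alpha D=(\tfrac25,\tfrac25,-1),\qquad\nabla_\beta D=(-\tfrac1{10},-\tfrac1{10},0).$$

The feasible directions on a pair of examples are as follows, with $t,t'\ge0$.

| Pair | Change of $\alpha$ | Change of $\beta$ | Derivative of $D$ |
|---|---|---|---|
| $\{1,2\}$ | $(-t-t',\,-t-t',\,0)$ | $(2t,\,2t',\,0)$ | $-t-t'$ |
| $\{1,3\}$ | $(-t,\,0,\,t)$ | $(t',\,0,\,-t')$ | $-\frac75t-\frac1{10}t'$ |
| $\{2,3\}$ | $(0,\,t,\,t)$ | $(0,\,t',\,-2t-t')$ | $-\frac35t-\frac1{10}t'$ |

Every nonzero one decreases $D$. Yet the feasible direction $(1,1,-2)$ in the variables $(\alpha_1,\alpha_2,\beta_3)$ has derivative $4/5$.

## 8 Conclusions

We determined, up to universal constants, how the worst-case number of iterations of an SMO-style algorithm depends on the size of its working sets and on the spectrum of the problem. Each equality constraint uses up one variable of the working set, each large eigenvalue uses up about one more, and bounds on the variables cost only a constant factor. For SVM+, this means that the working sets should be sized by the effective dimension of the privileged kernel.

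Our results count iterations and matrix entries. We did not optimize the constants, and we make no claim about practical running time. Can the selection be done in $O(Nq)$ arithmetic operations when $q$ is large? Also, the lower bound does not apply to methods with momentum. Can such a method halve the gap of every problem (1.3) with $O\big(\sqrt{N\Lambda_q/\mu}\big)$ updates of $q$ variables?
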